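# SHARP VC DIMENSION BOUNDS FOR PROJECTION KERNELS OF MULTIRESOLUTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $l$ be the number of lattice cubes met by the support of a bounded, compactly supported orthonormal scaling function on $\mathbb R^d$. Kon and Raphael bounded the VC dimension of its weighted projection kernel by $l^2(l+1)+1$, for all $d$. We show that the best bound valid for all $d$ is $(2+o(1))l$. In each fixed dimension $d\ge2$ the worst case is still of order $l$, even for scaling functions of any prescribed finite smoothness. We also find the order of the associated estimation error at a fixed resolution level, in the worst case over dimensions, scaling functions and weights.

**AMS Subject Classification:** 42C40, 41A25, 68Q32

**Key Words:** VC dimension, multiresolution analysis (MRA), scaling function, projection kernel, lower bounds

## 1. Introduction

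Let $\phi$ be a bounded, compactly supported scaling function of a real dyadic multiresolution analysis (MRA) $\{V_n\}$ on $\mathbb R^d$. We study how many points can be shattered by the kernel
$$P(x,t)=\sum_{j\in\mathbb Z^d}\phi(x+j)\phi(t+j)$$
of the orthogonal projection onto $V_0$, and by its weighted forms $P(x,t)/(k(x)g(t))$.

The question comes from Kon and Raphael [9]. Extending a method of Girosi [7], they approximate a function in $V_n$ by $m$ randomly sampled kernel sections. The weighted uniform error of this step, the *estimation error*, is bounded in terms of $\sqrt{h\ln(2em/h)/m}$, where $h$ is the VC dimension of the weighted kernel. Their Proposition 10 gives
$$h\le l^2(l+1)+1, \tag{1}$$
where $l$ counts the integer translates of $\phi$ whose supports meet the open unit cube. This bound involves neither $d$ nor the weights.

Our main result determines how far (1) can be improved. We prove that $h\le 2l+O(\sqrt{l\ln l})$ always holds, and we construct scaling functions with $h\ge(2-o(1))l$ for every choice of weights, including $g=k=1$. So the VC dimension can be nearly twice as large as the dimension of $V_0$ restricted to a unit cube. These examples are bounded but discontinuous, and their dimension $d$ grows with $l$.

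A second construction shows that linear growth needs neither roughness nor high dimension. For each $d\ge2$ and each $r$ there are $C^r$ scaling functions on $\mathbb R^d$ with $l$ arbitrarily large and $h\ge c(d,r)\,l$. Finally, we show that at a fixed level, for $m\ge l$, the worst normalized estimation error over all dimensions, scaling functions and weights is of order $\sqrt{l/m}$.

We know of no earlier improvement of (1), and of no earlier lower bound growing with $l$. The closest work is that of Giné and Nickl [6], who proved uniform entropy bounds for unweighted projection kernels on $\mathbb R$ when $\phi$ has bounded $p$-variation, with constants depending on $\phi$. Gnecco and Sanguineti [8] sharpened bounds of Girosi's type through Rademacher complexity. Removing the logarithm from a VC bound is a known step, and we claim only the dependence on $l$.

The upper bound uses a standard counting argument, and the factor 2 in it is the threshold familiar from Cover [3]. The main work lies in the lower bounds, because refinability and orthonormality strongly restrict the vectors $(\phi(x+j))_j$. Our first construction packs many nonstationary refinable functions (see Cohen and Dyn [2]) into one stationary scaling function. The second perturbs a tensor product filter, in the spirit of Ayache [1], and examines the result near the edge of its support. It uses a fact about binary digits which is close to a theorem of Spiegelhofer and Stoll [13].

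Section 2 gives definitions and the upper bound. Section 3 constructs a configuration of vectors, and Section 4 provides scaling functions able to carry it. The main result is proved in Section 5. Sections 6 and 7 treat the smooth examples and the estimation error.

## 2. VC Dimension

A *scaling function* will mean a real, bounded, compactly supported function $\phi$ on $\mathbb R^d$ whose integer translates form an orthonormal basis of the space $V_0$ of a dyadic MRA. Put
$$S=\{j\in\mathbb Z^d:\ \operatorname{supp}\phi\cap(j+(0,1)^d)\neq\emptyset\},\qquad l(\phi)=|S|.$$
Since point values matter, we take $\phi$ to vanish outside $S+[0,1)^d$. This affects only a null set, and it is automatic if $\phi$ is continuous from the right.

**Definition 1.** For positive functions $g,k$ let $K(x,t)=P(x,t)/(k(x)g(t))$. We write $h(\phi;g,k)$ for the VC dimension of the family of sets
$$\{t:K(x,t)\ge\alpha\},\qquad x\in\mathbb R^d,\ \alpha\in\mathbb R.$$
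We write $h_*(\phi)$ for the largest number of points $t_i$ such that, for every choice of signs $\sigma_i=\pm1$, some $x$ satisfies $\sigma_iP(x,t_i)>0$ for all $i$.

Taking $\alpha=0$ shows that $h_*(\phi)\le h(\phi;g,k)$ for all weights. The projection onto $V_n$ has kernel $2^{nd}P(2^nx,2^nt)$, so our bounds on VC dimension hold at every level.

We use the following classical facts.

**Theorem 2.** (Dudley [5], Sauer [12]) *Let $E$ be a vector space of real functions, of dimension at most $\lambda$. The sets $\{u\ge0\}$, $u\in E$, have VC dimension at most $\lambda$. They cut out at most $\sum_{i\le\lambda}\binom hi$ subsets of any set of $h$ points.*

**Proposition 3.** *There is an absolute constant $C$ such that, for every $d$, every scaling function with $l(\phi)\le l$, and all positive $g,k$,*
$$h(\phi;g,k)\le 2l+C\sqrt{l\ln(2l)}.$$

*Proof.* Suppose a set $T$ of $h>2l+2$ points is shattered. For $x\in j+[0,1)^d$, the function $P(x,\cdot)-\alpha k(x)g$ belongs to
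$$E_j=\operatorname{span}\big(\{g\}\cup\{\phi(\cdot+i):i\in S-j\}\big),$$
a space of dimension at most $l+1$.

If $t\in j'+[0,1)^d$, then $P(x,t)=0$ unless $j\in j'+S-S$. Thus, apart from at most $hl^2$ values of $j$, the function $P(x,\cdot)$ vanishes on $T$. In that case only $\emptyset$ and $T$ are cut out, and every $E_j$ already gives these two sets. Theorem 2 and Hoeffding's inequality yield
$$2^h\le hl^2\sum_{i\le l+1}\binom hi\le hl^2\,2^h\exp\Big(-\frac{(h-2l-2)^2}{2h}\Big).$$
Since $l<h$, it follows that
$$h\le 2l+2+\sqrt{6h\ln h}. \tag{2}$$
For $h\ge128$ the square root is at most $h/2$. Hence $h\le\max(128,4l+4)$. Inserting this on the right of (2) completes the proof. □

## 3. Sign Patterns of Vectors Supported in Cubes

The number $P(x,t)$ is an inner product of two vectors on $\mathbb Z^d$, each supported in a translate of $S$. We first show that, when $S$ is a cube of high dimension, this support restriction permits nearly $2|S|$ shattered points.

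**Lemma 4.** *Let $G$ be a real $n\times n$ matrix all of whose minors are nonzero, for example a Cauchy matrix. Then every open orthant of $\mathbb R^{2n}$ meets one of the subspaces*
$$U=\{(a,Ga):a\in\mathbb R^n\},\qquad U^\perp=\{(-G^Tb,b):b\in\mathbb R^n\}.$$

*Proof.* If an open orthant misses $U$, separation (Gordan's theorem) gives a nonzero $\xi\in U^\perp$ in its closure. By the assumption on minors, $U^\perp$ projects bijectively onto any $n$ coordinates. So $\xi$ has fewer than $n$ zero coordinates, and some $\xi'\in U^\perp$ has the required signs at those coordinates. Then $\xi+\epsilon\xi'$ lies in the orthant for small $\epsilon>0$. □

Fix integers $\kappa\ge4$ and $B\ge1$, and set
$$s=\kappa^3,\quad q=\kappa^4,\quad N=(sB)^q,\quad Q_u=Bu+\{0,\dots,sB-1\}^q\quad(u\in\{0,1\}^q). \tag{3}$$
Write $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

**Proposition 5.** *Let $Z\subset\mathbb Z^q$ have at most $N/\kappa$ elements, and let $n=(1-3/\kappa)N$. There are vectors $w_1,\dots,w_{2n}$ on $\mathbb Z^q$, each supported in one of the sets $Q_u\setminus Z$, with the following property. For each $\sigma\in\{\pm1\}^{2n}$, some vector $v_\sigma$ supported in $Q_{\mathbf 0}\setminus Z$ or in $Q_{\mathbf 1}\setminus Z$ satisfies $\sigma_i\langle v_\sigma,w_i\rangle>0$ for all $i$.*

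*Proof.* Consider the disjoint sets $X=Q_{\mathbf 0}\setminus(Q_{\mathbf 1}\cup Z)$ and $Y=Q_{\mathbf 1}\setminus(Q_{\mathbf 0}\cup Z)$. Since
$$|Q_{\mathbf 0}\cap Q_{\mathbf 1}|=(1-1/s)^qN\le e^{-\kappa}N\le N/\kappa,$$
each omits at most $2N/\kappa$ points of its cube.

For $i\in Q_{\mathbf 0}$ define $u(i)\in\{0,1\}^q$ by letting $u(i)_\nu=0$ exactly when $i_\nu<B$. Then $i\in Q_{u(i)}$. The average number of zeros of $u(i)$ is $q/s=\kappa$, so at most $N/\kappa$ points $i$ give more than $\kappa^2$ zeros. Choose $X'\subset X$ consisting of $n$ points with at most $\kappa^2$ zeros. For $i\in X'$,
$$|Q_{u(i)}\cap Q_{\mathbf 1}|\ge(1-1/s)^{\kappa^2}N\ge(1-1/\kappa)N,$$
and therefore $|Q_{u(i)}\cap Y|\ge n$. By symmetry there is a set $Y'\subset Y$ of $n$ points, each $j\in Y'$ lying in a cube $Q_{u(j)}$ with $|Q_{u(j)}\cap X|\ge n$.

As for Reed–Solomon codes, label the points of $X$ by distinct real numbers, and let $E_X\subset\mathbb R^X$ consist of the values at these labels of polynomials of degree less than $n$. Restriction of $E_X$ to any $n$ coordinates is bijective. Hence every linear functional on $E_X$ is represented by a vector supported on any prescribed $n$ points of $X$. Define $E_Y$ likewise.

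Take $G$ as in Lemma 4, with rows indexed by $Y'$ and columns by $X'$. For $i\in X'$ let $w_i=\delta_i+w_i'$, where $w_i'$ is supported in $Q_{u(i)}\cap Y$ and
$$\langle v,w_i'\rangle=-(G^Tv|_{Y'})_i\qquad(v\in E_Y).$$
For $j\in Y'$ let $w_j=\delta_j+w_j'$, where $w_j'$ is supported in $Q_{u(j)}\cap X$ and
$$\langle v,w_j'\rangle=(Gv|_{X'})_j\qquad(v\in E_X).$$
The list of inner products of $v$ with these $2n$ vectors runs through $U$ as $v$ runs through $E_X$, and through $U^\perp$ as $v$ runs through $E_Y$. Apply Lemma 4. □

## 4. MRA Background and a Family of Scaling Functions

Recall that a compactly supported $L^2$ function of integral 1 generates an MRA if it has orthonormal integer translates and satisfies a dyadic refinement equation. See [4] for this and the following facts.

Let $\varphi$ be the Daubechies scaling function supported on $[0,3]$. It is continuous, and its integer translates sum to 1. Put
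$$u_0(z)=\varphi(1)+\varphi(2)z=\frac{1+\sqrt3}2+\frac{1-\sqrt3}2z,\qquad b(z)=\tfrac12(1+z)^2u_0(z).$$
Then $\varphi(x)=\sum_jb_j\varphi(2x-j)$ and $|\hat\varphi(\xi)|\le C(1+|\xi|)^{-2+\log_2\sqrt3}$.

Let $\Pi^q_M$ be the space of real polynomials in $q$ variables of degree at most $M$ in each. We identify Laurent polynomials with their coefficient vectors. For a function $u$ of one variable, put $u^\otimes(z)=u(z_1)\cdots u(z_q)$.

**Definition 6.** Fix $q$ and $M$. A polynomial $p\in\Pi_M^q$ is *admissible* if $p(\mathbf 1)=1$ and $|p|\le9/8$ on the torus. For a sequence $\mathbf p=(p_1,p_2,\dots)$ of admissible polynomials, define $F_{\mathbf p}$ on $\mathbb R^q$ by
$$\hat F_{\mathbf p}(\xi)=\hat\varphi^\otimes(\xi)\prod_{j\ge1}p_j(e^{-i\xi/2^j}).$$
The sequence is *finite* if $p_j=1$ for all large $j$.

Admissible polynomials form a compact set and satisfy $|p(e^{-i\xi})-1|\le C_{q,M}|\xi|$. So for each $\xi$ the infinite product converges uniformly in $\mathbf p$, and it is bounded by $C_{q,M}(1+|\xi|)^{\log_2(9/8)}$. Consequently
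$$|\hat F_{\mathbf p}(\xi)|\le C_{q,M}\prod_{\nu=1}^q(1+|\xi_\nu|)^{-2+\log_2(9\sqrt3/8)}.$$
This majorant is integrable because $9\sqrt3/8<2$. Thus $F_{\mathbf p}$ is continuous, and $\mathbf p\mapsto F_{\mathbf p}$ is uniformly continuous from the compact product space of sequences to the uniform norm.

For finite $\mathbf p$, the function $F_{\mathbf p}$ is the convolution of $\varphi^\otimes$ with a real measure of total mass 1 on $[0,M]^q$. By continuity, every $F_{\mathbf p}$ is supported in $[0,M+3]^q$, and its integer translates sum to 1. Taking Fourier transforms also verifies that
$$F_{(p_1,p_2,\dots)}(x)=\sum_j(p_1b^\otimes)_j\,F_{(p_2,p_3,\dots)}(2x-j). \tag{4}$$

**Proposition 7.** *Given a finite set of admissible polynomials and $\delta>0$, there are an integer $D$ and a scaling function $\phi$ on $\mathbb R^q\times\mathbb R^D$ such that:*

(a) *$\phi$ is continuous from the right and vanishes outside $[0,M+3]^q\times[0,1)^D$. In particular $l(\phi)\le(M+3)^q$.*

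(b) *If $\mathbf p$ is a finite sequence of given polynomials and 1's, then $F_{\mathbf p}=\phi(\cdot,y)$ for some $y\in[0,1)^D$.*

(c) *Each $\phi(\cdot,y)$ with $y\in[0,1)^D$ equals some $F_{\mathbf p}$ in which every $p_j$ is either a given polynomial or within $\delta$ of an admissible monomial on the torus.*

*Proof.* The sum of $|p|^2-1$ over the given polynomials is a symmetric real Laurent polynomial vanishing at $\mathbf 1$. On the torus it therefore has the form $\sum_\nu\beta_\nu|1-z^\nu|^2$, with real $\beta_\nu$ and $\nu\in\{-M,\dots,M\}^q$. Write $\nu=\nu^+-\nu^-$ for the positive and negative parts. For real $\theta$,
$$|(1-\theta)z^{\nu^-}+\theta z^{\nu^+}|^2-1=-\theta(1-\theta)|1-z^\nu|^2.$$
For each $\nu$, add to the given polynomials $J$ copies of $(1-\theta)z^{\nu^-}+\theta z^{\nu^+}$, where $\theta$ is the small root of $\theta(1-\theta)=\beta_\nu/J$. For large $J$ these are admissible and within $\delta$ of monomials. Then add copies of 1. We obtain a list $(p^e)_{e\in\{0,1\}^D}$ with $p^{\mathbf 0}=1$ and
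$$2^{-D}\sum_e|p^e|^2=1\quad\text{on the torus.} \tag{5}$$

Expand $y\in[0,1)^D$ as $\sum_{j\ge1}2^{-j}e_j$ with $e_j\in\{0,1\}^D$, using terminating expansions for dyadic coordinates. Define
$$\phi(x,y)=F_{(p^{e_1},p^{e_2},\dots)}(x),$$
and let $\phi=0$ for other $y$. This function is bounded, has integral 1, and satisfies (a)–(c). By (4),
$$\phi(x,y)=\sum_{e,j}(p^eb^\otimes)_j\,\phi(2x-j,2y-e).$$

Under Lebesgue measure the digits $e_j$ are independent and uniformly distributed. So (5) shows that the Fourier transform in $x$ satisfies
$$\int_{[0,1)^D}|\widehat{\phi(\cdot,y)}(\xi)|^2\,dy=|\hat\varphi^\otimes(\xi)|^2.$$
By Plancherel's theorem, the translates of $\phi$ by $\mathbb Z^q\times\{0\}$ have the same inner products as the translates of $\varphi^\otimes$, and so are orthonormal. Translates with different $y$-shifts do not overlap. □

Next we find which vectors arise from sampling the functions $F_{\mathbf p}$.

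**Definition 8.** A Laurent polynomial is *attainable* if it is a positive multiple of $\sum_{j\in\mathbb Z^q}F_{\mathbf p}(x+j)z^j$ for some $x\in\mathbb R^q$ and some finite $\mathbf p$.

Multiplication by a Laurent monomial $z^j$ preserves attainability, and $u_0^\otimes$ is attainable. Write $(\sum v_jz^j)_{\rm ev}=\sum v_{2j}z^j$. Evaluating (4) at the points $x/2+j$ shows that
$$V\text{ attainable and }p\text{ admissible}\ \Longrightarrow\ (p\,b^\otimes V)_{\rm ev}\text{ attainable}. \tag{6}$$

**Proposition 9.** *Let $n\ge1$ and $M\ge6\cdot2^n$. There are an integer $L\ge(1-2^{-n})M$ and a polynomial $A\in\Pi^q_L$ such that all elements of some neighborhood of $A$ in $\Pi_L^q$ are attainable. The number of nonzero coefficients of $A$ is bounded in terms of $n$ and $q$ alone.*

*Proof.* Put $L_0=1$ and $L_{j+1}=\lfloor(M+L_j+3)/2\rfloor$. Then $M+3-L_j=\lceil(M+2)/2^j\rceil$. Hence $L_j+3\le M$ for $j\le n$, and $L_n\ge(1-2^{-n})M$.

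Call a polynomial $u$ in one variable *$j$-good* if $\deg u=L_j$, if $u^\otimes$ is attainable, and if $R=bu$ is coprime to $R(-z)$. The zeros of $bu_0$ are $-1$ and $2+\sqrt3$, so $u_0$ is 0-good.

Let $u$ be $j$-good with $j<n$. Consider the linear map
$$\Pi_M^1\to\Pi^1_{L_{j+1}},\qquad p\mapsto(pR)_{\rm ev}.$$
By coprimality, its kernel consists of the products $R(-z)w(z)$ with $w$ odd and $\deg w\le M-\deg R$. Its rank is thus
$$M+1-\lceil(M-\deg R)/2\rceil=L_{j+1}+1.$$
So the map is onto. Its $q$-th tensor power is also onto, and hence open. For $p\in\Pi^q_M$ near 1, the polynomial $p/p(\mathbf 1)$ is admissible. By (6), a neighborhood of $(u')^\otimes$ in $\Pi^q_{L_{j+1}}$ is therefore attainable, where $u'=(bu)_{\rm ev}$.

Now put $u''=u'+\alpha+\beta z+\gamma z^{L_{j+1}}$ with $\alpha,\beta,\gamma$ small. Choose $\gamma$ to make the degree $L_{j+1}$, and $\alpha$ to make $u''(0)\ne0$. For all but finitely many $\beta$, the odd part of $u''$ vanishes at no zero of the even part, and $u''(1)u''(-2-\sqrt3)\ne0$. Such a $u''$ is $(j+1)$-good.

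If $u$ has $c$ nonzero coefficients, then $u'$ and $u''$ have at most $4c+3$. At the $n$-th step take $A=(u')^\otimes$ and $L=L_n$. □

## 5. Main Result

**Theorem 10.** *Let $H(l)$ be the supremum of $h(\phi;g,k)$ over all dimensions $d$, all scaling functions on $\mathbb R^d$ with $l(\phi)\le l$, and all positive weights. Then*
$$\lim_{l\to\infty}\frac{H(l)}l=2.$$
*More precisely, for every $\varepsilon>0$ and all sufficiently large $l$ there is a scaling function, in a dimension depending on $l$ and $\varepsilon$, with $l(\phi)\le l$ and $h_*(\phi)\ge(2-\varepsilon)l$.*

*Proof.* By Proposition 3, only the last assertion needs proof. Fix $\kappa\ge4$, take $s,q$ from (3), and fix $n$ with $(1-2^{-n})^q\ge1-1/\kappa$. Given a large $l$, let $M$ be the largest integer with $(M+3)^q\le l$.

Take $A$ and $L$ from Proposition 9. The support $\Sigma\subset\mathbb Z^q$ of $A$ has at most $C_0$ elements, where the integer $C_0$ does not depend on $l$. Put
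$$C_1=2^{q+1}C_0^2,\qquad B=\lfloor(L-C_1)/s\rfloor.$$
Choose $e\in\{0,\dots,C_1\}^q$ so that the sets
$$Z_1=\Sigma\cup(B\mathbf 1+\Sigma),\qquad Z_2=\bigcup_{u\in\{0,1\}^q}(Bu-e+\Sigma)$$
are disjoint. This is possible because at most $C_1$ values of $e$ are excluded. The size of $Z=Z_1\cup Z_2$ is bounded independently of $l$, so Proposition 5 applies for large $l$.

Let $w_i$, supported in $Q_{u(i)}\setminus Z$, and $v_\sigma$, supported in $Q_{u(\sigma)}\setminus Z$ with $u(\sigma)\in\{\mathbf 0,\mathbf 1\}$, be the vectors it provides. Define
$$V_\sigma=z^{Bu(\sigma)}A+\delta v_\sigma,\qquad W_i=z^{Bu(i)-e}A+\delta w_i.$$
Since $sB+C_1\le L$, both $z^{-Bu(\sigma)}v_\sigma$ and $z^{e-Bu(i)}w_i$ lie in $\Pi_L^q$. So for small $\delta>0$ all $V_\sigma$ and $W_i$ are attainable. The disjointness of supports gives
$$\langle V_\sigma,W_i\rangle=\delta^2\langle v_\sigma,w_i\rangle.$$

Only finitely many admissible polynomials are used to attain these vectors. Apply Proposition 7 to them. The resulting $\phi$ has $l(\phi)\le l$, and for $y,y'\in[0,1)^D$,
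$$P\big((x,y),(t,y')\big)=\sum_{j\in\mathbb Z^q}\phi(x+j,y)\,\phi(t+j,y').$$
By (b), there are points $x_\sigma,t_i\in\mathbb R^{q+D}$ such that $P(x_\sigma,t_i)$ is a positive multiple of $\langle V_\sigma,W_i\rangle$. Its sign is $\sigma_i$. Hence
$$h_*(\phi)\ge2(1-3/\kappa)(sB)^q\ge2(1-3/\kappa)\big(1-1/\kappa-o(1)\big)\,l\qquad(l\to\infty).$$
Since $\kappa$ is arbitrary, the theorem follows. □

**Remark.** By right continuity, the strict inequalities above persist when $x_\sigma$ and $t_i$ range over small cubes. The lower bound therefore survives any change of $\phi$ on a null set.

## 6. Smooth Examples in Fixed Dimension

Let $L\ge3$ be odd. Extend each $v=(v_0,\dots,v_{L-1})$ by the rule $v_{j+L}=-2v_j$, and define $L\times L$ matrices $T_0,T_1$ by
$$(T_\delta v)_j=v_{2j+\delta},\qquad 0\le j<L.$$
A *word* is a product of these matrices. Its nonzero entries are powers of $-2$ whose exponents are binary digit sums, so the next lemma is a relative of [13, Theorem 1.1].

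**Lemma 11.** *For any integers $n_0,\dots,n_{L-1}$, the matrix $\operatorname{diag}((-2)^{n_j})$ is a positive multiple of a word of length at least 2.*

*Proof.* The permutations $\pi_\delta(j)=2j+\delta\bmod L$ generate a group $\Gamma$. It is transitive, since it contains $j\mapsto j+1$. The directed graph on $\Gamma$ with edges $\gamma\to\pi_\delta\gamma$ is connected and has all in- and out-degrees 2. Take an Euler circuit starting at the identity, with labels $\delta_1,\dots,\delta_n$.

Let $c_\delta(j)$ be the nonzero entry in row $j$ of $T_\delta$. The word $T_{\delta_1}\cdots T_{\delta_n}$ is diagonal, with $j$-th entry $\prod_{\gamma\in\Gamma}c_0(\gamma j)c_1(\gamma j)$. By transitivity this is independent of $j$. The square of this word is thus a positive multiple of $I$, and it contains both letters. Rotating it cyclically shows that $T_0^{-1}$ and $T_1^{-1}$ are positive multiples of words. So every element of the group generated by $T_0,T_1$ is a positive multiple of a word, which we may take of length at least 2.

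That group contains the shift $J=T_0^{-1}T_1$, given by $(Jv)_j=v_{j+1}$. Comparing entries gives
$$T_0J^2=\operatorname{diag}(1,\dots,1,-2)\,JT_0.$$
The conjugates of this diagonal matrix by powers of $J$ generate all the required matrices. □

Let $\varphi_N$ be the Daubechies scaling function of order $N\ge2$, and let $a_N$ be its filter, with $a_N(1)=1$. This is a real polynomial of degree $2N-1$. On the unit circle $|a_N(z)|^2+|a_N(-z)|^2=1$, and
$$|a_N(e^{-i\xi})|^2=\cos^{2N}(\xi/2)\sum_{j<N}\binom{N-1+j}{j}\sin^{2j}(\xi/2); \tag{7}$$
see [4]. The support of $\varphi_N$ is the whole interval $[0,2N-1]$ (see [10]). So $\varphi_N\neq0$ on a dense open subset of that interval.

**Theorem 12.** *Let $d\ge2$ and $r\ge0$ be integers. For every odd $L\ge16r+47$ there is a scaling function $\phi\in C^r(\mathbb R^d)$ with*
$$l(\phi)\le(24r+73)^{d-1}L,\qquad h_*(\phi)\ge L.$$

*Proof.* We first take $d=2$. Put $\mu=4(r+3)$ and $L=2N-1$, so that $N\ge2\mu$.

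*Step 1: the filter.* Let $a=a_{2\mu}$ and $\tilde a(w)=\pm w^{4\mu-1}a(-1/w)$, with the sign chosen so that $\tilde a(0)>0$. For small $\epsilon\ge0$, the Fejér–Riesz theorem gives a real polynomial $\alpha_\epsilon$ of degree at most $\mu$, without zeros in the unit disc, such that $\alpha_\epsilon(1)=1$ and
$$|\alpha_\epsilon(\zeta)|^2=1-\epsilon^2|1-\zeta|^{2\mu}\qquad(|\zeta|=1).$$
As $\epsilon\to0$, Jensen's formula gives $|\alpha_\epsilon(0)|\to1$, and Parseval's identity then gives $\alpha_\epsilon\to1$. Define
$$\Lambda_\epsilon(z,w)=w^2\alpha_\epsilon(w^2)\,a_N(z)a(w)+\epsilon(1-w^2)^\mu\,\frac{1-2z^L}{\sqrt{10}}\,\tilde a(w).$$
On the circle, $a(w)\overline{\tilde a(w)}+a(-w)\overline{\tilde a(-w)}=0$. Hence $\sum_{\pm,\pm}|\Lambda_\epsilon(\pm z,\pm w)|^2=1$ on the torus. Also $\Lambda_\epsilon(1,1)=1$.

Define $\phi_\epsilon$ by $\hat\phi_\epsilon(\xi)=\prod_{j\ge1}\Lambda_\epsilon(e^{-i\xi/2^j})$. It is supported in $[0,L]\times[0,6\mu+1]$, and $\phi_0(x,y)=\varphi_N(x)\varphi_{2\mu}(y-2)$.

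*Step 2: smoothness and orthonormality.* For every $N'\ge2\mu$ we have
$$|a_{N'}(e^{-i\xi})|\,|\sin(\xi/2)|^\mu\le(4/5)^\mu|\sin\xi|^\mu. \tag{8}$$
If $\sin^2(\xi/2)\le1/2$, this follows from $|\sin(\xi/2)|\le|\sin\xi|/\sqrt2$. Otherwise, note that the sum in (7) equals $2^{N'-1}$ at $\xi=\pi/2$, and so is at most $(4\sin^2(\xi/2))^{N'}$. Thus $|a_{N'}(e^{-i\xi})|\le|\sin\xi|^{2\mu}$, and (8) follows from $|\sin\xi\,\sin(\xi/2)|\le4/(3\sqrt3)<4/5$.

For $\xi\in\mathbb R^2$ let $\rho(\xi)=\max_\nu|\sin(\xi_\nu/2)|^\mu$. By (8), and since $(4/5)^4<1/2$, for small $\epsilon$ we have
$$|\Lambda_\epsilon(e^{-i\xi})|\,\rho(\xi)\le\big((4/5)^\mu+2^\mu\epsilon\big)\rho(2\xi)\le2^{-r-3}\rho(2\xi).$$
For $|\xi|_\infty>\pi$, iterate this $n$ times, where $\pi/2<2^{-n}|\xi|_\infty\le\pi$. Since $|\Lambda_\epsilon|\le1$, we get
$$|\hat\phi_\epsilon(\xi)|\le C_r|\xi|^{-r-3}\rho(\xi).$$
Hence $\phi_\epsilon\in C^r$, and $\phi_\epsilon\to\phi_0$ uniformly by dominated convergence.

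The same estimate shows that $G(\xi)=\sum_j|\hat\phi_\epsilon(\xi+2\pi j)|^2$ is continuous, with $G(0)=1$. It satisfies the averaging identity
$$G(\xi)=\sum_{\gamma\in\{0,\pi\}^2}|\Lambda_\epsilon(e^{-i(\xi/2+\gamma)})|^2\,G(\xi/2+\gamma).$$
For small $\epsilon$ and $\xi\in[-\pi,\pi]^2$, the weight at $\gamma=0$ is positive by (7). So a maximum or minimum of $G$ at such a $\xi$ is also attained at $\xi/2,\xi/4,\dots$, and hence at 0. Thus $G=1$, and $\phi_\epsilon$ is a scaling function.

*Step 3: the lower edge of the support.* Write the refinement equation as
$$\phi_\epsilon(\cdot,y)=\sum_{j=0}^{6\mu+1}R_j\,\phi_\epsilon(\cdot,2y-j), \tag{9}$$
where the operators $R_j$ act on the first variable. Their norms on $L^\infty$ stay bounded as $\epsilon\to0$. The coefficients of $w^0$ and $w^1$ in $\Lambda_\epsilon$ show that $R_0=c\epsilon R$ and $R_1=O(\epsilon)$, where
$$RF(x)=F(2x)-2F(2x-L),\qquad c=4\tilde a(0)/\sqrt{10}>0.$$

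We have $\phi_\epsilon=0$ for $y\le0$, and $\phi_\epsilon=o(1)$ uniformly for $y\le2$. By (9), $\phi_\epsilon=o(\epsilon)$ for $y\le1$. Fix $y_0\in(2,3)$ with $\varphi_{2\mu}(y_0-2)\ne0$. Then (9) gives, in turn,
$$\phi_\epsilon(\cdot,y_0/2)=c\epsilon R\phi_0(\cdot,y_0)+o(\epsilon),\qquad \phi_\epsilon(\cdot,y_0/4)=(c\epsilon)^2R^2\phi_0(\cdot,y_0)+o(\epsilon^2).$$
At $y=2^{-n}y_0$ with $n\ge3$, only $j=0$ contributes to (9). Thus for each fixed $n\ge2$,
$$(c\epsilon)^{-n}\phi_\epsilon(\cdot,2^{-n}y_0)\to R^n\phi_0(\cdot,y_0).$$

Choose $x_0\in(0,1)$ so that the vector $v^0=(\phi_0(x_0+j,y_0))_{0\le j<L}$ has no zero entry. This only requires $x_0$ to lie in finitely many dense open sets. For continuous $F$ supported in $[0,L]$ and $0\le x<1$, the matrix $T_\delta$ sends $(F(x+j))_j$ to $(RF((x+\delta)/2+j))_j$. Therefore, with $x=2^{-n}x_0+\sum_{i\le n}2^{-i}\delta_i$ and $y=2^{-n}y_0$,
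$$(c\epsilon)^{-n}\big(\phi_\epsilon(x+j,y)\big)_{0\le j<L}\to T_{\delta_1}\cdots T_{\delta_n}v^0. \tag{10}$$
Both $x$ and $y$ lie in $(0,1)$.

*Step 4: the shattered points.* Let $Y_\epsilon$ be the largest second coordinate on $\operatorname{supp}\phi_\epsilon$. Choose $t_\epsilon\in[0,1)$ and $y_\epsilon>Y_\epsilon-1$ such that $\omega^\epsilon=(\phi_\epsilon(t_\epsilon+j,y_\epsilon))_{j\in\mathbb Z}$ is nonzero. It is supported in $\{0,\dots,L-1\}$. Along some sequence $\epsilon\to0$, the vectors $\omega^\epsilon/\|\omega^\epsilon\|$ tend to a vector $\omega\ne0$. Let $j_*$ be the largest index with $\omega_{j_*}\ne0$, and put
$$t_i^\epsilon=(t_\epsilon+j_*-i,\ y_\epsilon),\qquad0\le i<L.$$

Let $x,y\in(0,1)$. In the sum defining $P((x,y),t_i^\epsilon)$, a negative vertical shift annihilates the first factor and a positive one annihilates the second. Hence
$$P\big((x,y),t_i^\epsilon\big)=\sum_{j=0}^{L-1}\phi_\epsilon(x+j,y)\,\omega^\epsilon_{j+j_*-i}. \tag{11}$$
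The matrix $(\omega_{j+j_*-i})_{i,j}$ is lower triangular with nonzero diagonal. Given signs $\sigma_i$, we can therefore choose $n_0,n_1,\dots$ successively, each large and of suitable parity, so that
$$\sigma_i\sum_{j\le i}(-2)^{n_j}v^0_j\,\omega_{j+j_*-i}>0\qquad(0\le i<L).$$
Lemma 11, (10) and (11) now give a point $(x,y)$ with $\sigma_iP((x,y),t_i^\epsilon)>0$ for all $i$, whenever $\epsilon$ in our sequence is small enough. There are finitely many sign vectors, so one $\epsilon$ serves for all. Thus $h_*(\phi_\epsilon)\ge L$, while $l(\phi_\epsilon)\le(6\mu+1)L=(24r+73)L$.

For $d>2$, take the tensor product with $d-2$ copies of $\varphi_{2\mu}$. The kernel factors. Fix each new coordinate of both arguments at a point where $\varphi_{2\mu}\ne0$. The new factors are then positive, and all signs are preserved. □

## 7. Estimation Error

We work at one level, which by dilation may be taken to be 0. Let $g\in L^2$ and $k$ be positive measurable functions with $|P(x,t)|\le\tau k(x)g(t)$. For nonzero $f\in V_0$, draw $t_1,\dots,t_m$ independently with density $|f|g/\|fg\|_1$. The approximation of [9] and its estimation error are
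$$\tilde f(x)=\frac{\|fg\|_1}m\sum_{j=1}^m\operatorname{sgn}f(t_j)\frac{P(x,t_j)}{g(t_j)},\qquad \mathbf{EE}=\operatorname*{ess\,sup}_x\frac{|f(x)-\tilde f(x)|}{k(x)}.$$
Note that $\|fg\|_1\le\|f\|_2\|g\|_2$.

**Theorem 13.** *There are absolute constants $C,c>0$ with the following properties.*

(i) *If $l(\phi)\le l$ and $0<\eta<1$, then with probability at least $1-\eta$,*
$$\mathbf{EE}\le C\tau\|fg\|_1\sqrt{\frac{l+\ln(1/\eta)}m}.$$

(ii) *For each $l\ge7$ there are a dimension $d$, a scaling function with $l(\phi)\le l$, and $f,g,k,\tau$ as above, with $g$ bounded and continuous and $k$ bounded away from 0, such that for every $m\ge l$, with probability at least $1-e^{-cl}$,*
$$\mathbf{EE}\ge c\,\tau\|f\|_2\|g\|_2\sqrt{l/m}.$$

*Proof.* Changing one sample point changes $\mathbf{EE}$ by at most $2\tau\|fg\|_1/m$. McDiarmid's inequality [11] gives, for either sign and all $\lambda>0$,
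$$\Pr\{\pm(\mathbf{EE}-\mathbb E\,\mathbf{EE})>\lambda\tau\|fg\|_1\}\le e^{-m\lambda^2/2}. \tag{12}$$
So it suffices to estimate expectations.

(i) We have
$$\frac{f(x)}{k(x)}=\|fg\|_1\,\mathbb E[\operatorname{sgn}f(t_1)K(x,t_1)],\qquad K=-\tau+\int_{-\tau}^\tau1_{\{K\ge\alpha\}}\,d\alpha.$$
Thus $\mathbf{EE}$ is at most $6\tau\|fg\|_1$ times the largest difference between empirical and true probability over the sets $\{K(x,\cdot)\ge\alpha\}\cap\{\pm f>0\}$. For each sign these sets have VC dimension $O(l)$, by Proposition 3.

For a countable class of VC dimension at most $h$, where $h\ge1$, the expected largest difference is at most $C\sqrt{h/m}$ (see [14, Sections 2.6 and 2.14]). Countably many $x$ and $\alpha$ suffice here, since the functions $K(x,\cdot)$ lie in a countable union of finite-dimensional spaces. With (12), this proves (i).

(ii) Let $q=1$, $n=\lfloor(l-3)/4\rfloor$ and $M=4n$. Apply Proposition 7 to the polynomials
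$$p_\sigma(z)=\frac1n\sum_{i=0}^{n-1}z^{4i+2\sigma_i},\qquad\sigma\in\{0,1\}^n.$$
If all entries of $\mathbf p$ have nonnegative coefficients, then $F_{\mathbf p}$ is a limit of averages of translates of $\varphi$. By (c) and the uniform continuity of $\mathbf p\mapsto F_{\mathbf p}$, a small enough $\delta$ therefore ensures
$$\sum_{j\in\mathbb Z}|\phi(t+j,y)|\le C\quad\text{for all }t,y, \tag{13}$$
with $C$ absolute.

Let $f(t,y)=\sum_{|j|\le3l}\phi(t+j,y)$. Then $\|f\|_2^2=6l+1$, and $f=1$ on $\Omega=[-2l,2l]\times[0,1)^D$. Choose a continuous $g$ with $0<g\le1$, with $g=1$ on $\Omega$, and with $\|g\|_2^2\le5l$. Then
$$4l\le\|fg\|_1\le\|f\|_2\|g\|_2\le6l. \tag{14}$$

By (b), there are points $x_\sigma=(0,y_\sigma)$ with $\phi(\cdot,y_\sigma)=\frac1n\sum_i\varphi(\cdot-2i-\sigma_i)$. On a small cube with lower corner $x_\sigma$, every integer translate of $\phi$ is $O(1/n)$. For $x$ in such a cube, $P(x,\cdot)$ vanishes off $\Omega$, and by (13) it is bounded by $C_2/n$ with $C_2$ absolute. Put $k=C_2/n$ on these cubes. Elsewhere take $k\ge1$ large enough that $|P(x,t)|\le k(x)g(t)$. Thus $\tau=1$.

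Define $\chi_j(t,y)=\varphi(1)\phi(t+j+1,y)+\varphi(2)\phi(t+j+2,y)$, so that
$$P(x_\sigma,\cdot)=\frac1n\sum_{i<n}\chi_{2i+\sigma_i}.$$
The functions $\psi_i=\chi_{2i+1}-\chi_{2i}$ vanish off $\Omega$ and are bounded by an absolute constant. They have integral 0, and orthonormality gives $\|\psi_i\|_2^2=5$. Put $S_i=\sum_{j=1}^m\psi_i(t_j)$. Since $f(x_\sigma)=1$ for all $\sigma$, right continuity gives
$$\mathbf{EE}\ge\frac n{2C_2}\Big(\max_\sigma\tilde f(x_\sigma)-\min_\sigma\tilde f(x_\sigma)\Big)=\frac{\|fg\|_1}{2C_2m}\sum_{i<n}|S_i|.$$

Each $S_i$ has mean 0 and variance $v=5m/\|fg\|_1\ge5m/(6l)\ge5/6$. Also $\mathbb ES_i^4\le3v^2+Cv\le C'v^2$. By Hölder's inequality,
$$\mathbb E|S_i|\ge v^{3/2}(\mathbb ES_i^4)^{-1/2}\ge c\sqrt{m/l}.$$
Hence $\mathbb E\,\mathbf{EE}\ge c'\|fg\|_1\sqrt{l/m}$. Now (12) and (14) give (ii). □

**Remark.** In (ii) the weight $k$ is adapted to the chosen level. We do not claim this lower bound for weights required to serve at all levels simultaneously.

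## 8. Conclusion

The cubic bound (1) can be replaced by $(2+o(1))l$, and no smaller constant works in all dimensions. In every fixed dimension $d\ge2$, the linear order remains optimal under any finite smoothness assumption. At a fixed level, the corresponding factor $\sqrt{l/m}$ is the true worst-case order of the estimation error for $m\ge l$, when the dimension and weights may vary. We have not determined the best constant in a fixed dimension, nor whether linear growth occurs for $d=1$.
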